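\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\fcvx}{f^*_{\mathrm{cvx}}}
\newcommand{\meff}{m_{\mathrm{eff}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dom}{dom}

\title{Rounding for \texorpdfstring{$M$}{M}-Convex Functions Under Linear Constraints\\ via Tie-Breaking in a Single Linear Program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
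A sum of $N$ $M$-convex functions under $m$ linear coupling constraints admits an integer point that costs no more than the convex relaxation and violates the coupling by at most $m\max_i\|A_i\|_\infty$. Maggiar and Candogan prove this by solving the relaxation, decomposing its solution through the integral convexity of $M$-convex functions, and purifying the weights in a second linear program. We give a short proof directly from the exchange axiom. Write the relaxation as a linear program over distributions and break ties by the second moment. An optimal vertex can then be rounded as it stands. The proof also covers every output of the original two-stage method. A second use of the same exchange step replaces the row sums $\|A_i\|_\infty$ by the largest difference between two entries of a row.
\end{abstract}

\section{Introduction}

$M$-convex functions are functions on the integer lattice defined by an exchange inequality, which lets two points step toward each other without raising their total cost \citep{murota2003}. One such function can be minimized efficiently. Linear side constraints make the problem hard, so one looks for solutions that violate them only slightly.

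The problem considered here is
\begin{align}
\min_{x_1,\ldots,x_N}~\sum_{i=1}^N f_i(x_i)\qquad\text{s.t.}\quad \sum_{i=1}^N A_ix_i=b,\quad x_i\in\X_i,\label{eq:problem}
\end{align}
where agent $i$ has an $M$-convex cost $f_i$ with finite nonempty domain $\X_i\subset\mathbb Z^n$, and $A_i\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$. Superscripts index coordinates, $\chi_u$ is the $u$-th unit vector, and $\|A\|_\infty$ is the largest absolute row sum of $A$. The main theorem of \citet[Thm.~2]{maggiar2026} says that their two-stage method rounds the convex relaxation of~\eqref{eq:problem} with no increase in cost and with coupling residual at most $m\max_i\|A_i\|_\infty$.

In the relaxation, each agent chooses a distribution over its integer points. Rounding needs two properties. The solution must be \emph{sparse}: few agents use more than one point. It must also be \emph{local}: the points used by one agent are close together. Maggiar and Candogan obtain these one after the other, through separate linear programs and a structure theorem of discrete convex analysis. We show that one vertex of the relaxation already has both.

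\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A short proof of the rounding theorem} (Theorem~\ref{thm:main}). Locality follows from one identity for sums of squares (Lemma~\ref{lem:local}), and sparsity from counting equations. The construction needs no integral convexity theorem, no per-agent decomposition LP, no selection LP and no purification. A few more lines give the theorem in its original form, for every relaxed optimum and every admissible choice of candidate sets.
\item \textbf{A residual bound independent of $n$} (Theorem~\ref{thm:extreme}). At an extreme optimal point of the relaxation, the residual is at most $m$ times the largest effect of a single exchange, in any norm. This supplement is not used in the proof of Theorem~\ref{thm:main}.
\end{enumerate}

\paragraph{Motivating Example}

\begin{example}[Why ties matter]\label{ex:ties}
Take one agent with zero cost on $\{z\in\mathbb Z_{\ge0}^2:z^1+z^2=2k\}$ and the constraint $x^1=k$. Equal weights on $(2k,0)$ and $(0,2k)$ form an optimal vertex of the LP over distributions, yet both points have residual $k$. The point mass at $(k,k)$ is another optimal vertex, with residual zero. The expected squared norm tells them apart: it is $4k^2$ for the first and $2k^2$ for the second.
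\end{example}

The possibility of such distant support points is why \citet[App.~B.1]{maggiar2026} discard the support of this LP and decompose its solution afresh.

\subsection{Background}

\subsubsection{\texorpdfstring{$M$}{M}-Convexity}

We use nothing about $M$-convex functions beyond their definition.

\begin{definition}[$M$-convexity]\label{def:exchange}
A function $f:\mathbb Z^n\to\mathbb R\cup\{+\infty\}$ with nonempty domain is \emph{$M$-convex} if, whenever $p,q\in\dom f$ and $p^u>q^u$, there is a coordinate $v$ with $p^v<q^v$ such that $d=\chi_u-\chi_v$ satisfies
\begin{align}
f(p-d)+f(q+d)\le f(p)+f(q).\label{eq:exchange}
\end{align}
In particular, $p-d$ and $q+d$ lie in $\dom f$.
\end{definition}

A probability distribution $\alpha$ on a finite domain $\X=\dom f$ has a \emph{mean} $\sum_z\alpha_zz$, a \emph{cost} $\sum_z\alpha_zf(z)$ and a \emph{second moment} $\sum_z\alpha_z\|z\|_2^2$. For $x\in\conv(\X)$, the lower convex envelope $f^{**}(x)$ is the least cost of a distribution with mean $x$. We call a distribution attaining this least cost a \emph{local decomposition} of $x$ if it is supported on
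\[
\Nb(x):=\{z\in\mathbb Z^n:\lfloor x^j\rfloor\le z^j\le\lceil x^j\rceil\text{ for all }j\}.
\]

\subsubsection{Rounding of Separable Relaxations}

Sparsity is the subject of the Shapley--Folkman lemma \citep{starr1969}, and our count of equations is its usual linear-algebraic proof \citep[Prop.~5.7.1]{bertsekas2009}. \citet{udell2016} reach a sparse solution by minimizing a random secondary objective over the optimal set. For problems without costs, \citet{murotatamura2023b} combine the Shapley--Folkman lemma with integral convexity, much as \citet{maggiar2026} do.

The existence of local decompositions is known. It is the integral convexity of $M$-convex functions \citep[Thm.~6.42]{murota2003}, usually derived from the theory of base polyhedra. The devices in our direct proof also have precedents. Distant pairs of points are replaced by closer ones in \citet[Lem.~5.4]{herzog2002} and \citet[Thm.~2.1]{murotatamura2023a}. The sum of squares is a familiar potential for exchanges; see, for example, \citet[Sec.~3.2]{frank2022}. Distributions of least variance with a given mean appear in \citet{cassels1975}. Our contribution is to make the second moment a secondary objective of the coupled problem. It is linear in the weights, so it enforces locality while leaving us at a vertex.

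\section{One-Stage Algorithm and Main Result}\label{sec:algorithm}

\subsection{Overview}

The algorithm solves one linear program with a tie-breaking rule and gives each agent the cheapest point of its support. Section~\ref{sec:lp} states the program, and Section~\ref{sec:ties} proves the only lemma. Section~\ref{sec:twostage} recalls the selection rule of Maggiar and Candogan, so that the theorem in Section~\ref{sec:main} can treat both methods.

\subsection{Convex Relaxation}\label{sec:lp}

As in \citet{maggiar2026}, we assume that the relaxation
\begin{align}
\fcvx:=\min\Big\{\sum_if_i^{**}(x_i):\ \sum_iA_ix_i=b,\ x_i\in\conv(\X_i)\Big\}\label{eq:relaxation}
\end{align}
is feasible. Substituting the definition of $f_i^{**}$ turns it into the \emph{configuration LP}, in which agent $i$ chooses a distribution $y_i=(y_{iz})_{z\in\X_i}$:
\begin{align}
(\mathrm{CLP}):\quad\min_{y\ge0}~&c(y):=\sum_{i}\sum_{z}f_i(z)\,y_{iz}\label{eq:clp}\\
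\text{s.t.}~&\sum_zy_{iz}=1\quad(i=1,\ldots,N),\qquad\sum_i\sum_zA_iz\,y_{iz}=b.\nonumber
\end{align}
Thus (CLP) has value $\fcvx$, and the optimal points of~\eqref{eq:relaxation} are exactly the means of its optimal solutions. Agent $i$ is \emph{fractional} if $\supp y_i$ has at least two points. We break ties by the total second moment
\[
S(y):=\sum_i\sum_z\|z\|_2^2\,y_{iz}.
\]

We use two elementary facts about linear programs. The minimizers of a linear function over a nonempty polytope form a face, which contains a vertex. A vertex, or basic solution, of $\{y\ge0:By=h\}$ has at most $\operatorname{rank}B$ positive entries.

\subsection{Tie-Breaking}\label{sec:ties}

\begin{lemma}[Least second moment implies locality]\label{lem:local}
Let $f$ be $M$-convex with finite domain $\X$, and let $x\in\conv(\X)$. Among the cheapest distributions with mean $x$, let $\alpha$ have the least second moment. Then $\supp\alpha\subseteq\Nb(x)$. In particular, $x$ has a local decomposition.
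\end{lemma}

\begin{proof}
Such an $\alpha$ exists by compactness. Suppose that $p,q\in\supp\alpha$ have $p^u-q^u\ge2$, and take $d=\chi_u-\chi_v$ from~\eqref{eq:exchange}, so that $q^v-p^v\ge1$. Move a small positive weight from $p$ to $p-d$, and the same weight from $q$ to $q+d$. The mean is unchanged and the cost does not rise. The second moment falls, because
\begin{align}
\|p-d\|_2^2+\|q+d\|_2^2-\|p\|_2^2-\|q\|_2^2=4-2(p^u-q^u)-2(q^v-p^v)\label{eq:squares}
\end{align}
is at most $-2$. This contradicts the choice of $\alpha$. So on $\supp\alpha$, coordinate $j$ takes either one value, which is then $x^j$, or two consecutive values, which are then $\lfloor x^j\rfloor$ and $\lceil x^j\rceil$.
\end{proof}

\subsection{The Two-Stage Selection Rule}\label{sec:twostage}

The method of \citet{maggiar2026} starts from an optimal point $x^*$ of~\eqref{eq:relaxation}, local decompositions $\alpha_i$ of the $x_i^*$, and candidate sets with
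\[
\supp\alpha_i\subseteq\V_i\subseteq\X_i\cap\Nb(x_i^*).
\]
Its \emph{selection LP} is (CLP) restricted to the columns $z\in\V_i$. Let $\meff\le m$ be the dimension of the span of all vectors $A_i(p-q)$ with $p,q\in\V_i$. The method outputs weights $y^\star$, which are either a basic optimal solution of the selection LP or the \emph{purification} of $\alpha$.

Purification repeats the following round while more than $\meff$ agents are fractional. Take $\meff+1$ of them and two support points $p_i\ne q_i$ of each. Find $\beta\ne0$ with $\sum_i\beta_iA_i(p_i-q_i)=0$, which exists by the definition of $\meff$. Move weight $t\beta_i$ from $q_i$ to $p_i$, choosing the sign of $t$ so that the cost does not rise, and increasing $|t|$ until some weight reaches zero.

\subsection{Main Theorem}\label{sec:main}

Case~(a) below is the one-stage algorithm. Case~(b) is Theorem~2 of \citet{maggiar2026}, together with the fact that its hypotheses can always be met.

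\begin{theorem}[Main result]\label{thm:main}
Let $y$ be either
\begin{enumerate}
\item[(a)] a vertex of $(\mathrm{CLP})$ that minimizes $S$ among the optimal solutions, or
\item[(b)] any output $y^\star$ of the rule in Section~\ref{sec:twostage}.
\end{enumerate}
Such a $y$ exists in case~(a), and in case~(b) it exists for every optimal $x^*$. Let $\bar x_i$ be any cheapest point of $\supp y_i$. Then $\bar x\in\prod_i\X_i$ and
\begin{align}
\sum_{i=1}^Nf_i(\bar x_i)\le\fcvx,\qquad
\Big\|\sum_{i=1}^NA_i\bar x_i-b\Big\|_\infty\le m\cdot\max_i\|A_i\|_\infty.\label{eq:main}
\end{align}
\end{theorem}

\begin{proof}
We check that $y$ is \emph{optimal} for (CLP), \emph{sparse} (at most $m$ agents are fractional) and \emph{local} (each $\supp y_i$ has $\ell_\infty$-diameter at most $1$).

\emph{Case (a).} The linear function $S$ attains its minimum over the optimal face at a vertex. That vertex has at most $N+m$ positive entries, and each agent has at least one, so it is sparse. Replacing $y_i$ by any distribution with the same mean preserves feasibility. Hence $y_i$ is cheapest for its mean and, subject to that, has the least second moment. By Lemma~\ref{lem:local}, $y$ is local.

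\emph{Case (b).} Local decompositions $\alpha_i$ exist by Lemma~\ref{lem:local}. Any choice of them is feasible for the selection LP and has cost $\fcvx$. A basic optimal solution of that LP is therefore optimal for (CLP), and it is sparse by the same count. A round of purification keeps feasibility, does not raise the cost, and shrinks the support. So purification halts at an optimal solution, which is sparse by the stopping rule. Both outputs are local because $\V_i\subseteq\Nb(x_i^*)$.

\emph{Rounding.} A minimum is at most an average, so $\sum_if_i(\bar x_i)\le c(y)=\fcvx$. If $x_i$ is the mean of $y_i$, then
\[
\sum_iA_i\bar x_i-b=\sum_iA_i(\bar x_i-x_i).
\]
By sparsity at most $m$ terms are nonzero, and by locality $\|\bar x_i-x_i\|_\infty\le1$ in each.
\end{proof}

The refinements in \citet[Cor.~1]{maggiar2026} follow in the same way.

\begin{corollary}[Inexact relaxation and effective rank]\label{cor:inexact}
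Let $x^*\in\prod_i\conv(\X_i)$ be arbitrary. Apply the rule of Section~\ref{sec:twostage} with right-hand side $\hat b:=\sum_iA_ix_i^*$, and select cheapest support points $\bar x_i$. Then
\[
\sum_if_i(\bar x_i)\le\sum_if_i^{**}(x_i^*),\qquad
\Big\|\sum_iA_i\bar x_i-b\Big\|_\infty\le\meff\max_i\|A_i\|_\infty+\|\hat b-b\|_\infty.
\]
\end{corollary}

\begin{proof}
As in case~(b), $y^\star$ is local, is feasible for $\hat b$, and costs at most $c(\alpha)=\sum_if_i^{**}(x_i^*)$. Purification leaves at most $\meff$ fractional agents. So does a basic solution: fix $z_i\in\V_i$ and, for each $i$, subtract $A_iz_i$ times the $i$-th normalization row from the coupling rows. Their columns become $A_i(z-z_i)$, so the system has rank at most $N+\meff$. The rounding step and the triangle inequality finish the proof.
\end{proof}

\begin{remark}[Computing the vertex]\label{rem:computation}
Theorem~\ref{thm:main} makes no claim about running time, but tie-breaking preserves polynomial solvability. The right side of~\eqref{eq:squares} is nonpositive for every exchange in Definition~\ref{def:exchange}, so $f_i+\varepsilon\|\cdot\|_2^2$ is $M$-convex for $\varepsilon>0$. Suppose that $A_i$, $b$ and the values $Df_i(z)$ are integral for a positive integer $D$, and that $\|z\|_\infty\le R$ on every $\X_i$. Let $H$ be an integer bound on the absolute subdeterminants of the constraint matrix of (CLP). Hadamard's inequality gives such an $H$ of polynomial encoding length. Distinct vertex costs differ by at least $1/(DH^2)$, while $0\le S\le NnR^2$. Hence, for $1/\varepsilon=DH^2(NnR^2+1)$, every vertex minimizing $c+\varepsilon S$ is as in case~(a). The exact Stage~1 solver of \citet[proof of Thm.~3]{maggiar2026} finds an optimal vertex of (CLP) for $M$-convex costs in oracle-polynomial time. One run of it on the perturbed costs therefore suffices.
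\end{remark}

\section{Extreme Optimal Points}\label{sec:extreme}

\subsection{Motivation}

The residual in Theorem~\ref{thm:main} can grow with $n$, because two nearby points may differ in many coordinates. For instance, take one agent with zero cost on $\{z\in\{0,1\}^{2k}:\sum_jz^j=k\}$ and the single constraint $\sum_{j\le k}x^j-\sum_{j>k}x^j=0$. Equal weights on the indicator vectors of the two halves are admissible in both cases of the theorem, and the residual is $k$.

This is avoided by starting from an extreme point of the optimal set of~\eqref{eq:relaxation}. Such a point exists, since the optimal set is a linear image of the optimal face of (CLP). The idea has close precedents. \citet[Thm.~4]{grandoni2010} show by uncrossing rank inequalities that a point on an $m$-dimensional face of a matroid polytope has at most $2m$ fractional coordinates. \citet{shioura2015} rounds the continuous relaxation of a gross substitutes valuation under budget constraints. Here the exchange step of Lemma~\ref{lem:local} is enough.

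\subsection{Residual Bound at an Extreme Point}

\begin{theorem}[At most $m$ exchanges]\label{thm:extreme}
Let $x^*$ be an extreme point of the optimal set of~\eqref{eq:relaxation}. Let $\alpha_i$ be any local decomposition of $x_i^*$, and let $\bar x_i$ be a cheapest point of $\supp\alpha_i$. Then $\sum_if_i(\bar x_i)\le\fcvx$ and, for every norm on $\mathbb R^m$,
\begin{align}
\Big\|\sum_{i=1}^NA_i\bar x_i-b\Big\|\le m\,\Gamma,\qquad\Gamma:=\max_{i,u,v}\|A_i(\chi_u-\chi_v)\|.\label{eq:extreme}
\end{align}
\end{theorem}

\begin{proof}
The cost bound holds because $c(\alpha)=\fcvx$. Fix any points $q_i\in\supp\alpha_i$ and put $U:=\{(i,u):\bar x_i^u>q_i^u\}$.

\emph{Step 1: $|U|\le m$.} For each $(i,u)\in U$, let $d_{iu}$ be the vector that~\eqref{eq:exchange} provides for $\bar x_i$, $q_i$ and $u$. Starting from $\alpha$, move a small positive weight from $\bar x_i$ to $\bar x_i-d_{iu}$, and the same weight from $q_i$ to $q_i+d_{iu}$. After all these moves we have an optimal solution $y$ of (CLP) with means $x_i^*$. It has positive weight on every $\bar x_i$ and every $\bar x_i-d_{iu}$.

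If $|U|>m$, there is an arbitrarily small $\beta\ne0$ with $\sum_{(i,u)\in U}\beta_{iu}A_id_{iu}=0$. Let $y^\pm$ be obtained from $y$ by moving weight $\pm\beta_{iu}$ from $\bar x_i$ to $\bar x_i-d_{iu}$ for each $(i,u)\in U$. Both are feasible and their midpoint is $y$, so both are optimal. Their means are $x_i^*\mp\sum_u\beta_{iu}d_{iu}$, and extremality forces $\sum_u\beta_{iu}d_{iu}=0$ for every $i$. But the negative entries of the $d_{iu}$ lie in coordinates $v$ with $\bar x_i^v<q_i^v$. For $(i,u)\in U$, coordinate $u$ of this sum is therefore $\beta_{iu}$. Thus $\beta=0$, a contradiction.

\emph{Step 2: averaging.} All points of $\X_i$ have the same coordinate sum, since an exchange preserves that sum and brings one of two distinct points closer to the other in $\ell_1$. By locality $\bar x_i-q_i\in\{0,\pm1\}^n$, so its entries $+1$ and $-1$ can be paired. Hence $\sum_iA_i(\bar x_i-q_i)$ is a sum of $|U|\le m$ vectors of the form $A_i(\chi_u-\chi_v)$, and its norm is at most $m\Gamma$. Averaging over independent $q_i\sim\alpha_i$ gives~\eqref{eq:extreme}.
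\end{proof}

For the $\ell_\infty$ norm, $\Gamma$ is the largest difference between two entries in one row of some $A_i$. It is at most $\max_i\|A_i\|_\infty$, so~\eqref{eq:extreme} is never weaker than~\eqref{eq:main}. If all coupling coefficients lie in $[-1,1]$, the bound improves from $mn$ to $2m$.

\section{Conclusion}

The rounding theorem for linearly coupled $M$-convex functions rests on two observations. An exchange between distant points lowers their sum of squares, and a vertex of the configuration LP has at most $m$ fractional agents. Breaking ties by the second moment makes both apply to the same solution. Decomposition and purification remain useful in computation when the relaxation is solved by a distributed first-order method, which returns only the means. They are not needed to establish the guarantee.

\end{document}
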